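\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\doc}{{\em Proof.}\ }
\newcommand{\bo}{\hfill{$\Box$}}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{ON THE EXACT RATE AT WHICH THE HAMILTONIAN\\ REACHES ITS INFINITE HORIZON LIMIT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the autonomous undiscounted problem on the $m$-dimensional torus with dynamics $\dot x=u$ and a $C^2$ Tonelli running cost. The Hamiltonian of an optimal process with horizon $T$ is known to tend to the ergodic constant as $T\to\infty$. We find the exact rate, with no assumption on the asymptotic behaviour of optimal trajectories.

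Over all costs with prescribed, sufficiently generous, bounds on convexity and on the derivatives up to order two, the largest possible error has order $1/T$ for $m=1$, $T^{-2/3}$ for $m=2$, $1/(\sqrt T\log T)$ for $m=3$, and $1/\sqrt T$ for $m\ge4$. For $m\ge3$, a single $C^2$ cost attains this order along a sequence of horizons, up to any prescribed factor that tends to zero. For $C^\infty$ costs, the rate $1/T$ fails in every dimension $m\ge3$, and no exponent greater than $1/2$ is valid in all dimensions.
\end{abstract}

\section*{Introduction}

On an infinite horizon, the Pontryagin maximum principle comes without a terminal condition \cite{Halkin}. For autonomous problems, Michel \cite{Michel} recovered one scalar relation, which fixes the value of the Hamiltonian. Khlopin \cite{Kh} proved that, for a uniformly overtaking optimal process with convergent payoff, this relation holds for a limiting co-state arc. He also identified the Hamiltonian with a limiting gradient of the payoff with respect to time. His Corollary~3 treats the undiscounted case, where the optimal value $V^T$ for the horizon $T$ may grow linearly. If $V^T+H^\infty T$ converges locally uniformly to a Lipschitz function and a process realizes the limit, then the Hamiltonian of that process is $H^\infty$.

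These results describe the limit. Before the limit, the Hamiltonian of an optimal process is $-\partial V^T/\partial T$, and we ask how far it can be from $H^\infty$. This difference is the error in the Michel condition caused by truncating the horizon. It is also the residual of $V^T$ in the stationary Hamilton--Jacobi equation.

Some convexity is needed even for convergence: for $\dot x=1$ on the circle and the cost $\cos2\pi x$, the derivative of $V^T$ oscillates forever. We therefore consider Tonelli costs, for which the qualitative theory is complete. The Hamiltonians of long minimizers tend to $H^\infty$; this goes back to Carneiro \cite{Car}, and Fathi \cite{Fathi98} used it to prove that $V^T+H^\infty T$ converges. Control of the time derivative is also the main step in the PDE proofs \cite{BS,CGMT}.

Much less is known about rates. A uniform rescaling of time gives the bound $O(T^{-1/2})$ for the Hamiltonian, which we regard as folklore. Free motion on the torus gives the order $1/T$, and the average $-V^T/T$ always approximates $H^\infty$ to within $O(1/T)$. Rates for the value itself have been obtained under hypotheses on the Aubry set: exponential for hyperbolic equilibria \cite{ISM}, and $1/T$ for hyperbolic periodic orbits \cite{CZ}; see \cite{Ni} for the vanishing discount problem. Without such hypotheses the value has no rate at all, even for $m=1$ (Remark~\ref{slow}). We know of no earlier sharp result for the Hamiltonian in this generality.

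We prove that the worst error of the Hamiltonian, over costs on the $m$-torus with given $C^2$ and convexity bounds, has the exact order
\begin{equation}\label{rho}
\rho_m(T)=\begin{cases}
T^{-1},& m=1,\\
T^{-2/3},& m=2,\\
T^{-1/2}(\log T)^{-1},& m=3,\\
T^{-1/2},& m\ge4.
\end{cases}
\end{equation}
The lower bounds hold already for mechanical costs with a constant drift. For $m\ge3$, the rate $1/T$ fails for a single $C^\infty$ cost as well.

The dimension enters as follows. If the error is $h$, one unit of time has the price $|h|$, while closing a gap of width $d$ in a trajectory costs only $O(d^2)$. An optimal trajectory therefore cannot return close to itself too soon. Its crossings of a suitable hyperplane give at least $c|h|T$ points $y_i$ in dimension $m-1$ with $|y_i-y_j|^2\ge c|h||i-j|$. We solve this packing problem up to constants, and we turn extremal configurations back into control problems.

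Several ideas are borrowed. The variation of the clock is that of \cite{Michel,Kh}. Cutting a minimizer at a near self-intersection is standard in Mather's theory \cite{Mather91}. The packing problem is a quantitative relative of Sard's theorem at critical smoothness \cite{Whitney,Bates}, and our extremal curves are Hilbert curves with gaps in the manner of \cite{Whitney}. Sard-type phenomena were connected with Aubry sets in \cite{Mather04,FFR}, and flows along fractal curves appear in \cite{Harrison}.

Section~\ref{s1} states the problem, and Section~\ref{s2} relates the Hamiltonian to the value. The results are formulated in Section~\ref{s3}. Section~\ref{s4} contains the geometric lemmas, and the last two sections contain the proofs of the theorems.

\section{Problem statement and definitions}\label{s1}

The state space is the flat torus $\Tor^m=\R^m/\Z^m$. For $T>0$ and $b\in\Tor^m$, consider the problem
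\begin{subequations}\label{prob}
\begin{align}
&\textrm{Minimize } \int_0^T L(x,u)\,dt+g(x(T))\\
&\textrm{subject to } \dot x=u,\quad u\in\R^m,\quad x(0)=b,
\end{align}
\end{subequations}
and denote its value by $V^T(b)$. Our standing assumptions are:
\begin{itemize}
\item $g$ is continuous;
\item $L\in C^2(\Tor^m\times\R^m)$, and $L_{uu}$ is positive definite;
\item $L(x,u)/|u|\to\infty$ as $|u|\to\infty$, uniformly in $x$.
\end{itemize}
Such an $L$ is called a Tonelli cost.

\begin{definition}
The class $\mathcal L_m(\Lambda)$ consists of the Tonelli costs such that $L_{uu}\ge\Lambda^{-1}I$ and all partial derivatives of $L$ of orders $0,1,2$ are bounded in modulus by $\Lambda(1+|u|^2)$.
\end{definition}

\begin{definition}
The action of an absolutely continuous curve $x$ is $A(x)=\int L(x,\dot x)\,dt$. A minimizer of duration $T$ is a curve $x:[0,T]\to\Tor^m$ with the least action among all curves with the same duration and the same endpoints.
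\end{definition}

Every optimal trajectory of \eqref{prob} is a minimizer. Put
\[
\Ham(x,\psi)=\max_u\big[\psi\cdot u-L(x,u)\big].
\]
We use the following standard facts \cite{FathiBook,CI}.
\begin{itemize}
\item[(F1)] Minimizers and optimal trajectories exist. They are $C^2$ solutions of the Euler--Lagrange equation. If $T\ge1$, then $|\dot x|+|\ddot x|\le C$.
\item[(F2)] There is a unique number $H^\infty$, the ergodic constant, such that $|A(x)+H^\infty T|\le C$ for all minimizers of duration $T\ge1$. It satisfies $|H^\infty|\le C$. Every closed curve of duration $s$ has action at least $-H^\infty s$.
\item[(F3)] For each $\eps\in(0,1]$ there is $w\in C^\infty(\Tor^m)$ with $\Ham(x,\nabla w)\le H^\infty+\eps$ and $|\nabla w|\le C$.
\end{itemize}
The constants come from the superlinearity of $L$ and from bounds on $L$, its derivatives and $L_{uu}^{-1}$ on bounded sets of velocities. They can therefore be chosen the same for all $L\in\mathcal L_m(\Lambda)$.

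The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp a'$ means $ca\le a'\le Ca$. We write $|s|_N=\dist(s,N\Z)$ and $\ee=(1,0,\dots,0)$. The Lebesgue measure of a set $G$ is $|G|$.

\section{The Hamiltonian as a gradient of the value}\label{s2}

Along a minimizer, the maximum principle holds with the co-state arc $\psi=L_u(x,\dot x)$. The maximized Hamiltonian
\[
H[x]=\Ham(x(t),\psi(t))=\psi(t)\cdot\dot x(t)-L(x(t),\dot x(t))
\]
does not depend on $t$. The next lemma shows that it is the price of time.

\begin{lemma}\label{clock}
Let $x$ be a minimizer of duration $T\ge1$. Let $G\subset[0,T]$ be a set of positive measure on which $|\dot x|\le\nu$, and let $|\sigma|\le|G|/2$. By changing the speed on $G$ only, one can change the duration by $\sigma$ so that the increment of the action is at most
\[
-H[x]\,\sigma+C\nu^2\sigma^2/|G|.
\]
\end{lemma}
\doc Use the new time $\int_0^tv$, where $v=1+\sigma/|G|$ on $G$ and $v=1$ elsewhere. The new action is $\int vL(x,\dot x/v)\,dt$. The derivative of the integrand in $v$ equals $-H[x]$ at $v=1$. Its second derivative is $v^{-3}\dot x\cdot L_{uu}\dot x\le C|\dot x|^2$ for $v\in[1/2,3/2]$. \bo

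\medskip
Taking $G=[0,T]$ and an optimal trajectory $x$ of \eqref{prob}, we get
\begin{equation}\label{semi}
V^{T+\sigma}(b)\le V^T(b)-H[x]\,\sigma+C\sigma^2/T,\qquad|\sigma|\le T/2.
\end{equation}
Hence $V^T(b)$ is Lipschitz continuous in $T\ge1$, and its derivative is $-H[x]$ wherever it exists.

\begin{definition}
The error $E_T(L,g)$ is the supremum of $|H[x]-H^\infty|$ over all $b$ and all optimal trajectories $x$ of \eqref{prob}.
\end{definition}

A final piece of an optimal trajectory is optimal for the shorter horizon and has the same Hamiltonian. Thus $E_T$ is nonincreasing in $T$, and
\begin{equation}\label{incr}
\big|V^{T_1}(b)-V^{T_0}(b)+H^\infty(T_1-T_0)\big|\le(T_1-T_0)\,E_{T_0}(L,g),\qquad1\le T_0\le T_1.
\end{equation}
All our lower bounds will come from \eqref{incr}.

\section{The main result}\label{s3}

\begin{theorem}\label{main}
Let $\rho_m$ be given by \eqref{rho}.

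{\rm(a)} For every Tonelli cost on $\Tor^m$ there is a constant $C$ such that all minimizers of duration $T\ge2$ satisfy
\[
|H[x]-H^\infty|\le C\rho_m(T).
\]
In particular, $E_T(L,g)\le C\rho_m(T)$ for every $g$. For $L\in\mathcal L_m(\Lambda)$, the constant depends only on $m$ and $\Lambda$.

{\rm(b)} Let $g(x)=\sum_i\sin^2\pi x_i$. There are $c,\Lambda_0>0$, depending only on $m$, with the following property. For every $T\ge2$ there is $\varphi\in C^\infty(\Tor^m)$ such that $L=\frac12|u-\ee|^2+\varphi(x)$ belongs to $\mathcal L_m(\Lambda_0)$ and
\[
E_T(L,g)\ge c\rho_m(T).
\]
\end{theorem}

In part (b) the potential depends on $T$. In the next theorem the problem is fixed.

\begin{theorem}\label{single}
{\rm(a)} Let $m\ge3$, and let $\omega$ be a positive function with $\omega(T)\to0$ as $T\to\infty$. There are a $C^2$ Tonelli cost $L$ and $g\in C^\infty(\Tor^m)$ such that
\[
\limsup_{T\to\infty}\frac{E_T(L,g)}{\omega(T)\rho_m(T)}=\infty.
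\]

{\rm(b)} Let $k\ge1$ be an integer and $m\ge2k+1$. There are a $C^\infty$ Tonelli cost $L$, $g\in C^\infty(\Tor^m)$ and $c>0$ such that
\[
E_T(L,g)\ge c\,T^{-(k+5)/(2k+5)}\qquad\forall T\ge1.
\]
\end{theorem}

The exponent in (b) is $6/7$ for $k=1$ and tends to $1/2$ as $k\to\infty$.

\begin{corollary}
Let $L$ be a Tonelli cost, and let $v$ be the viscosity solution of $\partial_tv+\Ham(x,\nabla v)=0$ on $\Tor^m$ with continuous initial data. Then, for $T\ge2$,
\[
\|\partial_tv+H^\infty\|_{L^\infty(\Tor^m\times[T,\infty))}\le C\rho_m(T),
\]
where $C$ does not depend on the initial data. This order cannot be improved uniformly over $\mathcal L_m(\Lambda)$ when $\Lambda\ge\Lambda_0$.
\end{corollary}
\doc By the Lax--Oleinik formula, $v(t,b)$ is the value $V^t(b)$ for the cost $L(x,-u)$, which has the same ergodic constant. The bound follows from Theorem~\ref{main}(a) and \eqref{incr}. The proof of Theorem~\ref{main}(b) bounds a difference quotient of $V^T$ in $T$ from below, which gives the last claim. \bo

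\begin{remark}\rm
For $m\ge4$, the factor $\omega$ in Theorem~\ref{single}(a) cannot be removed. Indeed, for fixed $L$ and $g$, the functions $V^T+H^\infty T$ converge uniformly \cite{Fathi98,DS}. Taking $\sigma=\pm\eps\sqrt T$ in \eqref{semi} and then letting $\eps\to0$ gives $E_T=o(T^{-1/2})$.
\end{remark}

\begin{remark}\label{slow}\rm
The value itself has no rate of convergence. Let $m=1$, $g=0$ and $L=\frac12u^2+\varphi_0+\varphi_1$ with smooth $\varphi_0,\varphi_1\ge0$. Let $\varphi_0$ vanish exactly at $0$ and at the points $b_n=2^{-n}$, and let $\varphi_1$ vanish only at $0$. Long curves of bounded action must approach $0$, so $\lim_TV^T(b_n)\ge c_n>0$, where $c_n$ depends only on $\varphi_0$. But $V^T(b_n)\le T\varphi_1(b_n)$, and the numbers $\varphi_1(b_n)$ may decrease as fast as we wish.
\end{remark}

\begin{remark}\rm
We do not decide whether the exponent $2/3$ is optimal for a single cost on $\Tor^2$. Nor do we find the exact exponent for $C^\infty$ costs in a given dimension $m\ge2$.
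\end{remark}

\section{Auxiliary lemmas}\label{s4}

The first lemma is the source of the logarithm in \eqref{rho}.

\begin{lemma}\label{pack}
Let $N\ge2$, and let $x_1,\dots,x_N\in\R^2$ satisfy $|x_i-x_j|^2\ge|i-j|$. Then the diameter $D$ of this set is at least $c\sqrt N\log N$, where $c$ is an absolute constant.
\end{lemma}
\doc Put
\[
d(x)=\min_i|x-x_i|,\qquad\Phi(x)=\min_i\big(i+4|x-x_i|^2\big).
\]
Suppose that $j$ attains the first minimum and $i$ the second. Then
\[
4|x-x_i|^2\le|x_i-x_j|^2+4d^2\le2|x-x_i|^2+6d^2,
\]
so $|x-x_i|\le\sqrt3\,d$. Hence $|\nabla\Phi|\le14d$ almost everywhere. Moreover, if $|x-x_j|\le1/4$, then $i=j$ and $\Phi(x)\in[j,j+1)$.

For $k\ge0$, define a measure on the line by
\[
\mu_k(J)=\int_{\{\Phi\in J\}}(1-2^{-k}d)_+\,dx.
\]
For $4^k\le N$, let $a_k$ be the minimum of $4^{-k}\mu_k(J)$ over the intervals $J=[j,j+4^k)\subset[1,N+1)$ with integer $j$. By the previous paragraph, $a_0\ge\frac34\cdot\frac\pi{16}$.

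Let $\varrho=2^k$, and let $I$ be one of the intervals in the definition of $a_{k+1}$. It is the disjoint union of four intervals of length $\varrho^2$, so
\begin{equation}\label{add}
\mu_k(I)\ge4\varrho^2a_k.
\end{equation}
Let $\chi:\R\to[0,1]$ equal $1$ on the second of these four intervals, vanish outside $I$, and satisfy $|\chi'|\le\varrho^{-2}$. Let $\zeta$ equal $1$ on $[0,\varrho]$, vanish on $[3\varrho/2,\infty)$, and be affine in between. The function $f=\chi(\Phi)\zeta(d)$ is Lipschitz continuous with compact support, and $\|f\|_{L^2}^2\ge\varrho^2a_k$. Its gradient vanishes almost everywhere outside $\{\Phi\in I,\ d\le3\varrho/2\}$. On this set,
\[
|\nabla f|\le\frac{16d}{\varrho^2}\le\frac{96}\varrho\Big[\Big(1-\frac d{2\varrho}\Big)_+-\Big(1-\frac d\varrho\Big)_+\Big].
\]
The expression in brackets is nonnegative everywhere. The planar Sobolev inequality $\|f\|_{L^2}\le\|\nabla f\|_{L^1}$ therefore gives
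\[
\mu_{k+1}(I)-\mu_k(I)\ge\varrho^2\sqrt{a_k}/96.
\]
Together with \eqref{add}, this yields $a_{k+1}\ge a_k+\sqrt{a_k}/384$. Thus $\sqrt{a_k}\ge c(k+1)$.

Finally, take $k$ with $4^k\le N<4^{k+1}$. Then
\[
4^ka_k\le|\{d\le2^k\}|\le\pi(D+\sqrt N)^2\le CD^2,
\]
because $D\ge\sqrt{N-1}$. \bo

\medskip
The next lemma shows that this bound is attained and that the logarithm disappears in $\R^3$. A lattice polygon is a closed path along the edges of $\Z^n$. We parametrize it by arc length, with the vertices at integer values of the parameter.

\begin{lemma}\label{poly}
Let $n\in\{2,3\}$. For every $k\ge1$ there is a lattice polygon $\Pi:\R/N\Z\to\R^n$ such that
\[
N\asymp2^{nk},\qquad\diam\Pi\asymp\begin{cases}k2^k,&n=2,\\2^{3k/2},&n=3,\end{cases}
\]
and
\begin{equation}\label{polysep}
|\Pi(s+j)-\Pi(s)|^2\ge c|j|_N\qquad\forall s\in\R,\ j\in\Z.
\end{equation}
The constants are absolute.
\end{lemma}
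\doc Order the $2^n$ unit cubes of $[0,2]^n$, named by their lowest corners, and choose $2^n+1$ gates as follows:
\[
\begin{array}{lll}
n=2:&\text{cubes}&00,\ 01,\ 11,\ 10;\\
&\text{gates}&00,\ 01,\ 11,\ 21,\ 20;\\[2pt]
n=3:&\text{cubes}&000,\ 010,\ 011,\ 001,\ 101,\ 111,\ 110,\ 100;\\
&\text{gates}&000,\ 010,\ 011,\ 012,\ 112,\ 212,\ 211,\ 210,\ 200.
\end{array}
\]
Consecutive cubes share a face, and the gates with numbers $i$ and $i+1$ are the ends of an edge of the $i$th cube.

We construct a lattice path $\Pi_k$ with $N_k$ edges that lies in $[0,l_k]^n$ and joins $0$ to $l_k\ee$. Let $\Pi_0$ be a single edge, so that $l_0=N_0=1$. Put $\gamma_k=\lceil2^{nk/2}\rceil$. To obtain $\Pi_{k+1}$, scale the above cubes to side $l_k$ and move them apart, leaving a gap $\gamma_k$ in each coordinate. In each cube, place an isometric copy of $\Pi_k$ joining its two gates. Each intermediate gate has split into two points. Join them by a segment of length $\gamma_k$, which we call a link. Then
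\[
l_{k+1}=2l_k+\gamma_k,\qquad N_{k+1}=2^nN_k+(2^n-1)\gamma_k.
\]
Hence $N_k\asymp2^{nk}$, and $l_k$ has the order claimed for the diameter. Choose $c_0\in(0,1]$ such that $\min(\gamma_k,l_k)^2\ge c_0N_{k+1}$ for all $k$.

We show by induction that $|\Pi_k(i)-\Pi_k(j)|^2\ge c_0|i-j|$ for integers $i,j$. Let $p,q$ be vertices of $\Pi_{k+1}$. If they lie in one copy of $\Pi_k$ or on one link, the claim is clear.

Suppose that $p$ lies on a link attached at the point $a$ to the copy containing $q$. Then $a$ is the point nearest to $p$ in the cube of that copy. Hence $|p-q|^2\ge|p-a|^2+|a-q|^2$, and the claim follows with the same $c_0$.

In all other cases $|p-q|\ge\min(\gamma_k,l_k)$, which suffices. Indeed, a gap in some coordinate separates two different cubes, a link from a cube that it does not touch, and two links that touch no common cube. Two links that touch a common cube project onto two different corners of it.

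To close the path, join $\Pi_k$ by two links to its mirror image in the hyperplane $x_2=-\gamma_k/2$. The same cases prove \eqref{polysep} for integer $s$. In particular, the polygon is simple, so $|\Pi(s+j)-\Pi(s)|\ge1/\sqrt2$ for all real $s$ and all $j\notin N\Z$. This distance is also at least $\sqrt{c_0|j|_N}-2$. The two bounds give \eqref{polysep} with a smaller constant. \bo

\medskip
We now turn a curve with such separation into a control problem. For $m\ge2$, write $x=(\theta,y)\in\Tor^1\times\Tor^{m-1}$.

\begin{lemma}\label{pot}
Let $m\ge2$, let $N\ge3$ be an integer, and let $Y:\R/N\Z\to\Tor^{m-1}$ be a smooth curve with $Y'=0$ on $\Z+[-1/4,1/4]$. Suppose that
\begin{equation}\label{Y}
|Y^{(i)}|\le C_0\delta\quad(1\le i\le4),\qquad\dist(Y(s+j),Y(s))^2\ge\delta^2|j|_N/C_0
\end{equation}
for all $s\in\R$ and $j\in\Z$. Put $b=(0,Y(0))$ and $g(x)=\sum_i\sin^2\pi(x_i-b_i)$.

If $\delta$ is small enough, there is $\varphi\in C^\infty(\Tor^m)$ with $\|\varphi\|_{C^2}\le C$ for which the cost $L=\frac12|u-\ee|^2+\varphi$ has $H^\infty=0$ and
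\begin{equation}\label{jump}
V^{T_0}(b)\le0,\qquad V^{T_1}(b)\ge c\delta^2N
\end{equation}
for some $T_0\asymp N/\delta^2$ and some $T_1$ with $T_1-T_0\asymp N$. Consequently, $E_{T_0}(L,g)\ge c\delta^2$. The constants and the threshold for $\delta$ depend only on $C_0$ and $m$.
\end{lemma}
\doc {\em The potential.} Let $\Gamma=\{(s\bmod1,Y(s))\}$. Over each $\theta$ this closed curve has $N$ strands, indexed by the $s\in\R/N\Z$ with $s\equiv\theta\pmod1$. By \eqref{Y}, there is $\kappa>0$ such that the balls of radius $2\kappa\delta$ around the strands are disjoint. Fix a smooth $\chi:\R^{m-1}\to[0,1]$ that equals $1$ near $0$ and is supported in the ball of radius $\kappa$. Put
\[
\chi_s(y)=\chi\Big(\frac{y-Y(s)}\delta\Big),\qquad a(s)=\frac1{1+|Y'(s)|^2}.
\]
Let $\Delta$ be a regularized distance to $\Gamma$ \cite[Ch.~VI, \S2]{Stein}. It is smooth off $\Gamma$ and satisfies $\Delta\asymp\dist(\cdot,\Gamma)$ and $|D^i\Delta|\le C\Delta^{1-i}$ for $i=1,2$, with constants depending only on $m$. With sums over the strands, define
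\begin{align*}
w&=\sum_s\chi_s(y)\,a(s)\,Y'(s)\cdot(y-Y(s)),\\
W&=\sum_s\chi_s(y)\,|y-Y(s)|^2+\Big(1-\sum_s\chi_s(y)\Big)\Delta^2,\\
\varphi&=w_\theta+\tfrac12|\nabla w|^2+W,\qquad X=\ee+\nabla w.
\end{align*}
These functions are smooth. By \eqref{Y},
\[
|\partial_\theta^i\partial_y^jw|\le C\delta^{2-j}\quad(i+j\le3),\qquad W\asymp\dist(\cdot,\Gamma)^2,\qquad\|W\|_{C^2}\le C.
\]
In particular, $|\nabla w|\,|D^3w|\le C$. Thus $\|\varphi\|_{C^2}\le C$, and $X$ has Lipschitz constant at most $C$. Expanding the square gives
\begin{equation}\label{gauge}
L(x,u)=\tfrac12|u-X(x)|^2+W(x)+\nabla w(x)\cdot u.
\end{equation}
The function $w$ vanishes for $|\theta|\le1/4$. Elsewhere $g\ge1/2$ and $|w|\le C\delta^2$. Hence, for small $\delta$,
\begin{equation}\label{gw}
w(b)=0,\qquad g+w\ge g/2.
\end{equation}

{\em The periodic orbit.} On $\Gamma$ we have $X=a(s)(1,Y'(s))$. So $\Gamma$ is a periodic orbit $z(t)$ of $X$, with $z(0)=b$ and period $P=\int_0^Na^{-1}ds\in[N,2N]$. By \eqref{gauge}, $H^\infty=0$, and $V^T(b)\le0$ whenever $T$ is a multiple of $P$.

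We claim that
\begin{equation}\label{phase}
\delta^2|t-t'|_P\le C\big(\dist(z(t),z(t'))^2+\delta^4\big).
\end{equation}
Let $d$ be this distance, and let $s,s'$ be the parameters of the two points. Write $s'-s=j+\eta$ with $j\in\Z$ and $|\eta|\le1/2$. Then $|\eta|\le d$ and $\dist(Y(s),Y(s+j))\le Cd$, so $\delta^2|j|_N\le Cd^2$. Since $|t-t'|_P\le2(|j|_N+|\eta|)$ and $\delta^2d\le d^2+\delta^4$, we obtain \eqref{phase}.

{\em Horizons between two multiples of the period.} Let $x$ be any curve of duration $T\ge1$ that starts at $b$. By \eqref{gauge} and \eqref{gw}, its total cost is at least
\[
J=\int_0^T\big(\tfrac12|\dot x-X(x)|^2+W(x)\big)\,dt+\tfrac12g(x(T)).
\]
Divide $[0,T]$ into $n=\lfloor T\rfloor$ equal intervals, and let $J_i$ be the integral over the $i$th one. At some time in that interval, $\dist(x,\Gamma)^2\le CJ_i$. By Gronwall's inequality, there is $\tau_i$ such that
\[
\dist(x(t),z(t+\tau_i))^2\le CJ_i
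\]
throughout the interval.

Set $\tau_0=0$ and $\tau_{n+1}=-T$. Then $x(0)=z(\tau_0)$ and $\dist(x(T),z(T+\tau_{n+1}))^2\le Cg(x(T))$. Applying \eqref{phase} at the $n+1$ points of the partition, we get
\[
\delta^2|T|_P\le\delta^2\sum_{i=0}^n|\tau_{i+1}-\tau_i|_P\le CJ+C\delta^4T.
\]
Take $T_0=\lfloor c_1\delta^{-2}\rfloor P$ and $T=T_1=T_0+P/2$. If $c_1$ is small and $\delta^2\le c_1$, the last term is at most $\delta^2P/4$. Since $|T_1|_P=P/2$, we conclude that $J\ge c\delta^2P$. This proves \eqref{jump}, and \eqref{incr} gives the bound for $E_{T_0}$. \bo

\section{Proof of Theorem~\ref{main}}

\subsection{The time that can be absorbed by a change of speed}

We begin with part (a). All constants in its proof depend only on those in (F1)--(F3) and on bounds for $L$, its derivatives and $L_{uu}^{-1}$ on a bounded set of velocities. They are therefore uniform in $\mathcal L_m(\Lambda)$.

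Adding $H^\infty$ to $L$, we may assume that $H^\infty=0$. Let $x$ be a minimizer of duration $T$, and put $h=H[x]$. Since $1/T\le C\rho_m(T)$, we may assume that
\begin{equation}\label{K}
|h|\ge K/T,
\end{equation}
where $K$ is a large constant. As $|h|\le C$, this also makes $T$ large.

Take $w$ from (F3) with $\eps=1/T$, and put
\[
\widehat L(x,u)=L(x,u)-\nabla w(x)\cdot u+1/T,\qquad\ell(t)=\widehat L(x(t),\dot x(t)).
\]
By (F2) and (F3),
\begin{equation}\label{ell}
\widehat L\ge0,\qquad\int_0^T\ell\,dt\le C.
\end{equation}
We have $\ell=(\psi-\nabla w)\cdot\dot x-h+1/T$. The function $\Ham$ is strongly convex in $\psi$ on bounded sets, and $\Ham_\psi(x,\psi)=\dot x$. Hence
\[
1/T\ge\Ham(x,\nabla w)\ge h+\dot x\cdot(\nabla w-\psi)+c|\nabla w-\psi|^2,
\]
that is, $\ell\ge c|\psi-\nabla w|^2$. It follows that
\begin{equation}\label{speed}
|h|\le C\ell(t)+1/T+|\dot x(t)|^2\qquad\forall t\in[0,T].
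\end{equation}

Let $\nu$ be a median of $|\dot x|$. Call a time slow if $|\dot x|\le\nu$ and fast if $|\dot x|\ge\nu$. Each of these two sets has measure at least $T/2$. By \eqref{ell}, there is a slow time with $\ell\le C/T$. For large $K$, \eqref{K} and \eqref{speed} then give $\nu^2\ge|h|/2$. Define
\begin{equation}\label{S}
S=c_0T|h|/\nu^2,
\end{equation}
where $c_0\le1/20$ is a small constant. Then $S\le T/10$.

Suppose that we replace $x$ on an interval $I$ with $|I|\le T/4$ by a curve with the same endpoints and of duration $|I|-\sigma$, where $|\sigma|\le S$. Let $\Delta A$ be the increment of the action. We can restore the duration $T$ by Lemma~\ref{clock}, taking for $G$ the slow times outside $I$, so that $|G|\ge T/4$. Since $x$ is a minimizer,
\[
\Delta A-h\sigma+C\nu^2\sigma^2/T\ge0.
\]
If $c_0$ is small enough, this implies
\begin{equation}\label{price}
\Delta A\ge|h||\sigma|/2\qquad\text{whenever }h\sigma>0.
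\end{equation}

\subsection{Removing and repeating loops}

Call a time $t\in[1,T]$ good if
\[
\int_{t-1}^{t'}\ell\le\frac{|h|}8(t'-t+1)\qquad\forall t'\in[t,T].
\]
By the Hardy--Littlewood maximal inequality, \eqref{ell} and \eqref{K}, the times in $[0,T]$ that are not good have measure at most $1+C/|h|\le1+CT/K$.

We claim that, if $t$ is good and $t+1\le t'\le\min(t+S,T)$, then
\begin{equation}\label{sep}
\dist(x(t),x(t'))^2\ge c|h|(t'-t).
\end{equation}
Put $s=t'-t$ and $I=[t-1,t']$, so that $|I|\le S+1\le T/4$. Let $a\in\R^m$ be a shortest vector with $x(t)+a=x(t')$ on the torus. On $I$, define
\[
\widetilde x(\tau)=x(\tau)+(1-|\tau-t|)_+\,a.
\]
This curve has the same endpoints as $x|_I$. The first variation of the action vanishes, so
\begin{equation}\label{second}
A(\widetilde x)\le A(x|_I)+C|a|^2.
\end{equation}
The restriction of $\widetilde x$ to $[t,t']$ is a closed loop. Denote its action by $A_0$.

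Let $h>0$. We remove the loop and apply \eqref{price} with $\sigma=s$. Since $A_0\ge0$ by (F2),
\[
hs/2\le C|a|^2-A_0\le C|a|^2.
\]

Let $h<0$. We traverse the loop twice and apply \eqref{price} with $\sigma=-s$. This gives
\[
|h|s/2\le C|a|^2+A_0.
\]
Because the loop is closed, $\widehat L\ge0$, and $t$ is good, \eqref{second} yields
\[
A_0\le\int_t^{t'}\widehat L(\widetilde x,\dot{\widetilde x})\le\int_I\widehat L(\widetilde x,\dot{\widetilde x})\le\int_I\ell+C|a|^2\le|h|s/4+C|a|^2.
\]
Thus \eqref{sep} holds in both cases.

\subsection{Crossings of a hyperplane}

For large $K$, the times that are both good and fast have measure at least $T/3$. Divide $[0,T]$ into equal intervals of length between $S/2$ and $S$. In one of them, such times have measure at least $S/6$. Hence this interval contains a set $F$ of good times such that $|F|\ge S/(6m)$ and, for one fixed coordinate $i$, $|\dot x_i|\ge\nu/\sqrt m$ on $F$. By the area formula,
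\[
\int_{\Tor^1}\#\{t\in F: x_i(t)=\alpha\}\,d\alpha=\int_F|\dot x_i|\,dt\ge c\nu S.
\]
Choose $\alpha$ for which there are at least $c\nu S$ such times.

These times are at least $c\nu$ apart. Indeed, by (F1), for a time $c\nu$ after each of them the coordinate $x_i$ is strictly monotone and does not complete a turn. Since $\nu\le C$, we can retain a fraction at least $c\nu$ of these times so that the retained ones are at least $1$ apart. Denote them by $t_1<\dots<t_N$.

The points $y_j=x(t_j)$ lie in the torus $\{x_i=\alpha\}$ of dimension $m-1$. By \eqref{S} and \eqref{sep},
\begin{equation}\label{points}
N\ge c\nu^2S\ge c|h|T,\qquad\dist(y_j,y_{j'})^2\ge c|h||j-j'|.
\end{equation}
For large $K$ we have $N\ge2$. There are four cases.
\begin{itemize}
\item If $m=1$, all the points coincide, which contradicts \eqref{points}. So \eqref{K} is impossible, and $|h|\le K/T$.
\item If $m=2$, the points lie on a circle and are $c\sqrt{|h|}$ apart. Hence $N\sqrt{|h|}\le C$, and $|h|\le CT^{-2/3}$.
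\item If $m=3$, represent the points in the unit square, which does not decrease their distances. After rescaling, Lemma~\ref{pack} gives $|h|N\log^2N\le C$. If $|h|\ge KT^{-3/4}$, then $N\ge T^{1/4}$, and so $h^2T\log^2T\le C$. Otherwise the required bound is immediate.
\item If $m\ge4$, the pair $y_1,y_N$ gives $|h|N\le C$, and $|h|\le CT^{-1/2}$.
\end{itemize}
Part (a) is proved.

\subsection{The lower bounds}\label{lower}

For $m=1$, take $\varphi=0$ and $b=0$. Then $H^\infty=0$ and
\[
V^T(0)=\min_{\xi\in\R}\Big[\frac{(\xi-T)^2}{2T}+\sin^2\pi\xi\Big].
\]
For positive integers $j$, we have $V^j(0)=0$ and $V^{j+1/2}(0)\ge c/j$. By \eqref{incr}, $E_j\ge c/j$. The monotonicity of $E_T$ extends this bound to all $T\ge2$.

For $m\ge2$, fix a smooth nondecreasing $\beta:\R\to\R$ with $\beta(s+1)=\beta(s)+1$ and $\beta=0$ on $[-1/4,1/4]$. If $m=2$, put $\delta=1/N$ and $Y(s)=\delta\beta(s)\bmod1$. If $m\ge3$, take the polygon of Lemma~\ref{poly} with $n=\min(m-1,3)$, regard $\R^n$ as a subspace of $\R^{m-1}$, fix $r\in(0,1/20]$, and put
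\begin{equation}\label{curve}
\delta=r/\diam\Pi,\qquad Y(s)=\delta\big(\Pi(\beta(s))-\Pi(0)\big).
\end{equation}
This curve is smooth because it rests at each vertex. It lies in the ball of radius $r$ around $0$.

In all cases, \eqref{Y} holds with $C_0$ independent of $N$, $k$ and $r$. For large $N$ or $k$, Lemma~\ref{pot} gives a cost in a fixed class $\mathcal L_m(\Lambda_0)$ with $E_{T_0}\ge c\delta^2$, where
\[
\begin{array}{lll}
m=2:&T_0\asymp N^3,&\delta^2=N^{-2};\\
m=3:&T_0\asymp k^216^k,&\delta^2\asymp k^{-2}4^{-k};\\
m\ge4:&T_0\asymp64^k,&\delta^2\asymp8^{-k}.
\end{array}
\]
Thus $\delta^2\asymp\rho_m(T_0)$, with constants depending only on $m$ and $r$. Given $T\ge2$, we can choose $N$ or $k$ so that $T\le T_0\le CT$. Then $E_T\ge E_{T_0}\ge c\rho_m(T)$. \bo

\section{Proof of Theorem~\ref{single}}

\subsection{A single cost of class $C^2$}

Choose balls $B_n\subset\Tor^{m-1}$ with centres $y_n$ and radii $4r_n$, where $r_n\le1/20$, such that the doubled balls are disjoint. In $B_n$, take the curve \eqref{curve} with $r=r_n$, translated by $y_n$. Its parameters $\delta_n$ and $N_n$ will be chosen last. Let $b_n,g_n,w_n,W_n,X_n$ be the objects from Lemma~\ref{pot}. For small $\delta_n$, the function $w_n$ is supported in $\{|y-y_n|<2r_n\}$.

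Fix smooth functions $\zeta_n,\widetilde\zeta_n$ of $y$ with values in $[0,1]$. Let $\zeta_n$ equal $1$ for $|y-y_n|\le3r_n$ and be supported in $B_n$. Let $\widetilde\zeta_n$ equal $1$ on $B_n$ and be supported in the doubled ball. For numbers $\lambda_n\in(0,1]$, define
\begin{gather*}
\varphi_n=\partial_\theta w_n+\tfrac12|\nabla w_n|^2+\zeta_nW_n,\qquad\lambda=\sum_n\lambda_n\widetilde\zeta_n,\qquad w=\sum_n\lambda_nw_n,\\
L=\tfrac12|u-\lambda(y)\ee|^2+\sum_n\lambda_n^2\varphi_n,\qquad g=\sum_n\lambda_n\zeta_ng_n.
\end{gather*}
The $C^2$ norms of $\varphi_n$ and $w_n$ have bounds independent of $\delta_n$, and $g_n$ does not depend on $\delta_n$. We can therefore fix the $\lambda_n$ so small that $\lambda,g\in C^\infty$ and $L,w\in C^2$ for every choice of small $\delta_n$.

On $\Tor^1\times B_n$ we have
\[
L-\nabla w\cdot u=\tfrac12|u-\lambda_nX_n|^2+\lambda_n^2\zeta_nW_n.
\]
Outside these sets the left-hand side is also nonnegative. Moreover, $g+w\ge g/2\ge0$ by \eqref{gw}. Since there are closed curves of zero action, $H^\infty=0$.

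Consider a curve that starts at $b_n$. If it stays in $\{|y-y_n|\le3r_n\}$, then, in the time $\lambda_nt$, its cost is $\lambda_n$ times the cost in Lemma~\ref{pot}. Otherwise it crosses the layer $2r_n\le|y-y_n|\le3r_n$, where $X_n=\ee$ and $W_n\ge cr_n^2$. Its cost is then at least
\[
\int\big(\tfrac12|\dot y|^2+c\lambda_n^2r_n^2\big)\,dt\ge c\lambda_nr_n^2\ge c\lambda_n\delta_n^2N_n.
\]
Here the integral is taken over the crossing, and the last inequality follows from \eqref{Y}.

Hence, with $T_0,T_1$ from Lemma~\ref{pot},
\[
V^{T_0/\lambda_n}(b_n)\le0,\qquad V^{T_1/\lambda_n}(b_n)\ge c\lambda_n\delta_n^2N_n.
\]
Put $\tau_n=T_0/\lambda_n$. By \eqref{incr} and Section~\ref{lower},
\[
E_{\tau_n}(L,g)\ge c\lambda_n^2\delta_n^2\ge c_n\rho_m(\tau_n),
\]
where $c_n>0$ does not depend on the choice of $\delta_1,\delta_2,\dots$ It remains to take $\delta_n$ so small that $\tau_n\ge n$ and $\omega(\tau_n)\le c_n/n$. This proves part (a).

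\subsection{A single cost of class $C^\infty$}

We couple $k$ oscillators to one clock. The period of each oscillator will be locked to an integer, and these integers will be coprime.

Choose smooth functions $G_0,G_1,\chi\ge0$ on $\Tor^1$ with these properties:
\begin{itemize}
\item $G_0=1$ and $G_1=0$ on $[-1/4,1/4]$;
\item the only zero of $G_0$ is $1/2$, and $G_0''(1/2)>0$, $G_1(1/2)>0$;
\item $\chi=1$ on $[-1/8,1/8]$, and $\chi$ is supported in $[-1/4,1/4]$.
\end{itemize}
Put $G(\xi,y)=G_0(\xi)+G_1(\xi)\sin^2\pi y$. In the coordinates $(\theta,\xi_1,y_1,\dots,\xi_k,y_k)$, define
\begin{gather*}
L=\tfrac12(\dot\theta-1)^2+\sum_{i=1}^k\Big[\tfrac12\big(\dot\xi_i-G(\xi_i,y_i)\big)^2+\tfrac12\dot y_i^2+\chi(\xi_i)\sin^2\pi(\theta-\xi_i)\Big],\\
g=\sum_{i=1}^k\sin^2\pi\xi_i.
\end{gather*}
If $m>2k+1$, add half the squared velocity of each remaining coordinate. These coordinates play no further role.

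For $0<y<1/4$, put
\[
\tau(\xi,y)=\int_0^\xi\frac{d\xi'}{G(\xi',y)},\qquad P(y)=\tau(1,y).
\]
For $\xi\in[0,1]$ we have $G\asymp(\xi-1/2)^2+y^2$ and $|G_y|\le Cy$. Hence
\begin{equation}\label{tau}
P(y)\asymp1/y,\qquad|\nabla\tau(\xi,y)|\le C/y^2\quad(|\xi|\le1).
\end{equation}

Let $n$ be large. Choose distinct primes $p_1,\dots,p_k\in[n,2n]$ and numbers $\bar y_i\in(0,1/4)$ with $P(\bar y_i)=p_i$. Put $M=p_1\cdots p_k\asymp n^k$, and let $b$ be the point with $\theta=\xi_i=0$ and $y_i=\bar y_i$. The solution of $\dot\theta=1$, $\dot\xi_i=G(\xi_i,y_i)$, $\dot y_i=0$ that starts at $b$ has period $M$ and zero running cost. Thus $H^\infty=0$, and $V^T(b)=0$ whenever $T$ is a multiple of $M$.

We claim that the following holds for a small $\eps>0$ independent of $n$. If a curve starts at $b$ and has total cost at most $\eps n^{-5}$, then the real lift of $\theta$ satisfies
\begin{equation}\label{lock}
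|\theta(T)|_M\le1/3.
\end{equation}

Fix $i$, omit it from the notation, and lift $\xi$ to the line. Let $t_j$ be the first time at which $\xi=j$, so that $t_0=0$. Below, $O(\cdot)$ is uniform in $n$ and $j$.

First, $\theta(t_j)$ lies within $O(\sqrt\eps)$ of an integer $\theta_j$. This is clear for $j=0$. For $j\ge1$, on $[t_j-1/10,t_j]$ we have $|\xi-j|\le1/8$, because $G=1$ near the integers and the cost is small. On this interval, $\theta-\xi$ varies by $O(\sqrt\eps)$, and $\int\sin^2\pi(\theta-\xi)\,dt\le\eps$. This gives the assertion.

Next we prove by induction that, as long as $t_j\le T$,
\begin{equation}\label{ind}
\theta_j=jp,\qquad y(t_j)\in(0,1/4),\qquad|P(y(t_j))-p|\le1/4.
\end{equation}
This holds for $j=0$. Assume it for $j$. Over a time interval of length at most $p+1$, the integrals of $|\dot\theta-1|$, $|\dot\xi-G|$ and $|\dot y|$ are $O(\sqrt\eps\,n^{-2})$ by the Cauchy--Schwarz inequality. In particular, $y\asymp1/n$ on such an interval starting at $t_j$. Also,
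\[
\frac d{dt}\tau(\xi-j,y)=1+\tau_\xi(\dot\xi-G)+\tau_y\dot y.
\]
Thus, by \eqref{tau}, as long as $t\le\min(t_j+p+1,T)$ and $|\xi-j|\le1$,
\begin{equation}\label{turn}
\begin{aligned}
\tau(\xi(t)-j,y(t))&=t-t_j+O(\sqrt\eps),\\
\theta(t)&=jp+t-t_j+O(\sqrt\eps),\\
P(y(t))&=P(y(t_j))+O(\sqrt\eps).
\end{aligned}
\end{equation}
These relations show that $\xi-j\ge-C\sqrt\eps$, and that $t_{j+1}$ or $T$ is reached before $t_j+p+1$.

If $t_{j+1}\le T$, then \eqref{turn} gives $\theta_{j+1}-jp=P(y(t_j))+O(\sqrt\eps)$. The left-hand side is an integer, so it equals $p$. The same relation now improves the last bound in \eqref{ind} to $P(y(t_j))=p+O(\sqrt\eps)$. By \eqref{turn}, $P(y(t_{j+1}))=p+O(\sqrt\eps)$, with a constant independent of $j$. For small $\eps$, this completes the induction.

Let $j$ be the last index with $t_j\le T$. Because of the terminal cost, $\xi(T)$ lies within $O(\sqrt\eps)$ of $j$ or of $j+1$. By \eqref{ind} and \eqref{turn}, $\theta(T)$ then lies within $1/3$ of $jp$ or of $(j+1)p$. So the integer nearest to $\theta(T)$ is divisible by each $p_i$, which proves \eqref{lock}.

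Now take $T_0=n^5M^2$ and $T_1=T_0+M/2$. A curve of duration $T_1$ that satisfies \eqref{lock} has cost at least
\[
\frac12\int_0^{T_1}(\dot\theta-1)^2\,dt\ge\frac{(M/2-1/3)^2}{2T_1}\ge cn^{-5}.
\]
Every other curve from $b$ has cost greater than $\eps n^{-5}$. Hence $V^{T_1}(b)\ge cn^{-5}$, while $V^{T_0}(b)=0$. By \eqref{incr},
\[
E_{T_0}(L,g)\ge cn^{-(k+5)},\qquad T_0\asymp n^{2k+5}.
\]
This holds for all large $n$, and $E_T$ is nonincreasing. Part (b) follows. \bo

\end{document}
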